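# High-Precision Cut-off Equilibria in Location Based Random Access Games with Multipacket Reception Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the random access game of Inaltekin, Chiang and Poor, selfish nodes have private i.i.d. distances to a sink, which decodes the nearest transmitter. Equilibria consist of distance cut-offs, and the authors suggest that their analysis extends to multipacket reception. We determine how far it extends when the sink decodes a random number of the nearest packets. Best responses remain cut-offs, but computing an ε-equilibrium, with ε given in binary, is PPAD-complete. Hardness holds although all nodes have the same location distribution and the same channel, an extra transmission never helps anyone, and nodes differ only in one number, the cost of a failed packet. Two algorithms delimit this lower bound. The problem takes polynomial time if success depends only on a packet's distance rank, or only on the number of packets sent. If all costs are at most 1, it takes time quasi-polynomial in $n/\varepsilon$ for $n$ nodes and any reception matrix.

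## Categories and Subject Descriptors

C.2 [**Computer-Communication Networks**]: Wireless communication; F.2 [**Analysis of Algorithms and Problem Complexity**]

## 1. INTRODUCTION

### 1.1 Background and Motivation

An equilibrium is useful for predicting the behavior of a network only if it can be found. Inaltekin, Chiang and Poor [1] exhibit a game of imperfect information where this is easy. Each node knows only its own distance to the sink, and the nearest transmitter captures the channel. Every best response is a cut-off in distance, and each equilibrium cut-off satisfies a scalar condition. Section 4 of [1] proposes carrying the same analysis over to multipacket reception matrices.

The generalized game still looks simple. It has two actions, i.i.d. one-dimensional types and a single success function shared by all nodes. There is no interference graph in which to hide a computation. Nevertheless, one common reception matrix and a list of costs can encode any problem in PPAD.

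We prove three results.

- Computing an ε-equilibrium, with ε in binary, is PPAD-complete. It stays hard for *monotone* matrices, where an extra transmission never helps another packet. One may further require either that the nearest packet is always decoded or that all costs are below 1 (Theorem 1).
- The problem is polynomial if success depends only on rank, as in [1], or only on load (Theorem 2).
- With costs at most 1, it is solvable in time $\exp(O(\log^3(n/\varepsilon)))$ times a polynomial in the input length (Theorem 3). For such costs, hardness at inverse-polynomial ε would therefore put PPAD in quasi-polynomial time.

The lower bound is a worst-case statement. It uses purpose-built matrices and exponentially small ε.

### 1.2 Related Work

Reception matrices go back to Ghez, Verdú and Schwartz [2]. Ngo and Krishnamurthy [3] prove that threshold equilibria exist under multipacket reception. Inaltekin, Chiang and Poor [4] give equilibrium conditions for such channels and study learning under incomplete information. Espín-Sánchez, Parra and Wang [5] study ordered cut-off equilibria in entry games. We know of no earlier hardness result for the game considered here.

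The closest lower bounds concern anonymous games. Chen, Durfee and Orfanou [6] prove PPAD-completeness at exponentially small error with seven actions, and Liu [7] proves it with two. Both reductions give each player its own payoff table. In [7], almost every player's table is constant outside at most five opponent counts, which lets that player select what it observes. Here there is just one table, it is monotone, and a player can be told apart only by its cost. On the other hand, our nodes have private positions, so our games are not a subclass of those in [7].

We borrow separated probability scales from [6]. Cancelling a value before it disturbs later scales, and bounding later variables before a forward induction, both appear in [7]. The new ingredients are a monotone channel that forces all nodes onto their scales, and a linear recurrence of period four that carries two numbers through these scales. Section 3.4 adapts the bit extraction and sampling method of [8, 9, 10]. Theorem 3 adapts the moment matching method of [11].

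## 2. NETWORK MODEL AND NODE STRATEGIES

### 2.1 Network Model

There are $n$ nodes whose distances to the sink are i.i.d. with an absolutely continuous law $\mu$. We call $t=\mu([0,d])$ the *position* of a node at distance $d$. Positions are i.i.d. uniform on $[0,1]$, so $\mu$ plays no further role.

The channel is a *reception matrix* $Q$. When $k$ packets are sent, the sink decodes exactly the $l$ nearest with probability $Q_{k,l}$, for $0\le l\le k$. The $j$th nearest of $k$ packets thus succeeds with probability

$$w(j,k)=\sum_{l\ge j}Q_{k,l}.$$

The channel of [1] has $Q_{k,1}=1$ for all $k\geq1$.

DEFINITION 1. *The matrix is* monotone *if $w(j,k+1)\le w(j,k)$ for all $1\le j\le k<n$.*

Since $w$ is also non-increasing in $j$, an extra transmitter never helps under a monotone matrix, wherever it is located.

### 2.2 Node Strategies

Node $i$ observes its own position and either transmits or backs off. It receives $1$ for a success, $-c_i<0$ for a failure, and $0$ for backing off. Let $g_i(t)$ be its success probability when it transmits at position $t$. Its expected utility from transmitting there is

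$$U_i(t)=(1+c_i)g_i(t)-c_i=(1+c_i)(g_i(t)-\theta_i),\qquad \theta_i=\frac{c_i}{1+c_i}.$$

The *cut-off* $p_i\in[0,1]$ is the strategy of transmitting exactly when $t<p_i$.

DEFINITION 2. *A vector of cut-offs is an* ε-equilibrium *if no node can raise its expected utility, averaged over its own position, by more than ε by changing its strategy.*

The computational problem is to find an ε-equilibrium, given rational $Q$, $c_1,\dots,c_n$ and $\varepsilon>0$ in binary. We write $y^+=\max(y,0)$.

## 3. HARDNESS OF CUT-OFF EQUILIBRIA

### 3.1 Properties of Packet Success Probability

PROPERTY 1. *For any strategies of the other nodes, $g_i$ is non-increasing and $n$-Lipschitz in $t$. In particular, some cut-off is a best response. Against rational cut-offs, $g_i(t)$ is computable in polynomial time. It is 1-Lipschitz in each opposing cut-off.*

PROOF. Fix the positions and actions of the others. Increasing $t$ leaves the number of packets unchanged and can only increase the rank of node $i$. Moving $t$ by $h$ changes the rank with probability at most $nh$. Moving $p_j$ by $h$ changes the action of node $j$ with probability $h$. Finally, the joint law of the numbers of nearer and farther transmitters has generating function

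$$\prod_{j\ne i}\bigl(1-p_j+\min(t,p_j)X+(p_j-t)^+Y\bigr),\tag{1}$$

which can be expanded in polynomial time. □

PROPERTY 2. *An exact equilibrium exists, and finding an ε-equilibrium is in PPAD.*

PROOF. Map each $p_i$ to $p_i+U_i(p_i)$, clipped to $[0,1]$. If $U_i(p_i)\ge0$, the regret of node $i$ is at most $U_i(p_i)(1-p_i)$. Otherwise it is at most $|U_i(p_i)|p_i$. So if the map moves $p_i$ by at most $\varepsilon/(1+c_i)$, the regret is at most ε. Brouwer's theorem gives existence. Finding an approximate fixed point of a polynomial-time computable map of the cube, with a Lipschitz constant of polynomial bit length, is in PPAD [12]. □

The reduction passes from colorings to programs, from programs to systems of equations, and from these systems to games. We present the steps in reverse order. Throughout, $n$ is sufficiently large and

$$B=2^{n^2},\qquad W=2n^3,\qquad \Gamma=W+2 .$$

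### 3.2 Realizing Equations by a Monotone Channel

DEFINITION 3. *A* class system *divides the $n$ nodes into classes $0,\dots,m$ of sizes $n_u\in\{4,6\}$. Each class $u\ge1$ has at most two* constraints *$(u,a,r,b)$, where $a\in\{1,2,3\}$, $u\le r\le m$, and $b$ is rational with $|b|\le W$. For a real vector $v=(v_0,\dots,v_m)$ with $v_0=0$, put $P_r=\sum_{h\le r}n_hv_h$. The* slack *of a constraint is*

$$s=P_r+(a-1)v_u-av_{u-1}-b .$$

*The vector $v$ is a* solution *if, for every $u\ge1$,*

$$\Bigl|B^{-3v_u}+\sum_{\text{constraints of }u}B^{-s}-1\Bigr|\le B^{-1/2}.\tag{2}$$

LEMMA 1. *Given a class system, one can construct in polynomial time a monotone matrix that always decodes the nearest packet, costs, and $\varepsilon>0$, with the following property. In any ε-equilibrium, choose one node $i$ from each class $u\ge1$ and write $p_i=B^{-u\Gamma-v_u}$. Then $v$ is a solution.*

PROOF. Let $\mathrm{cl}(j)$ be the class of node $j$, and put

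$$N_u=\sum_{h\le u}n_h,\qquad I_u=\sum_{h\le u}h\,n_h,\qquad D_u=\binom{N_u-1}{3}.$$

The symbol $\rho$ denotes any quantity of absolute value at most $B^{-1+o(1)}$, uniformly over systems and equilibria. Note that $n^{O(n)}=B^{o(1)}$.

*Step 1: the game.* In *mode* $(K,L)$, the receiver decodes everything if fewer than $K$ packets are sent, and only the $L$ nearest otherwise. Every mode is monotone, and hence so is every mixture of modes.

Mode 0 is $(4,3)$ and has weight $\lambda_0=1$. Each constraint $\ell=(u,a,r,b)$ contributes the mode

$$K=N_r,\qquad L=N_r-N_{u-1}-1+a,$$

with a rational weight $\lambda_\ell$ that is within a factor $1\pm1/B$ of

$$D_u\binom{n_{u-1}}{a}^{-1}B^{\,b+\Gamma(I_r+a-4u)} .$$

All modes have $3\le L\le K-1$. Let $\Lambda=\sum_\ell\lambda_\ell$. The receiver decodes everything with probability $1/2$, and uses mode $\ell$ with probability $\lambda_\ell/(2\Lambda)$.

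Nodes of class 0 have cost $1/2$. In class $u\ge1$, set $1+c_i=2\Lambda B^{3u\Gamma}/D_u$. Finally, put $C=n(1+\max_i c_i)$ and $\varepsilon=1/(4CB^2)$. All these numbers can be computed in polynomial time.

Let $E_\ell(t)$ be the event that at least $K-1$ other nodes transmit and at least $L$ of them have positions below $t$. For a node of class $u\ge1$ we have $U_i=1-\Phi_i$, where

$$\Phi_i(t)=\frac{B^{3u\Gamma}}{D_u}\sum_\ell\lambda_\ell\,\mathbb P(E_\ell(t)).$$

*Step 2: upper bounds on the cut-offs.* Fix an ε-equilibrium. In class 0 we have $U_i\ge1/4$ everywhere, so $p_i\ge1-4\varepsilon\geq 1-1/B$. For every other node it follows that $\mathbb P(E_0(t))\ge\min(t,1/2)^3$.

For such a node $U_i(0)=1$ and $U_i(1)<0$. Since $U_i$ is non-increasing and $C$-Lipschitz, the regret is at least $U_i(p_i)^2/(2C)$. Hence

$$|\Phi_i(p_i)-1|\le1/B .\tag{3}$$

Keeping only mode 0 in (3) gives the following bound, which is trivial in class 0:

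$$p_j\le2n\,B^{-\mathrm{cl}(j)\Gamma}\quad\text{for all } j.\tag{4}$$

*Step 3: a mode affects only its own class.* Consider a constraint $\ell=(u,a,r,b)$, a node $i$ of class $u'\ge1$, and a position $t\le2nB^{-u'\Gamma}$.

The event $E_\ell(t)$ is a union over at most $3^n$ pairs $S\subseteq T$ of sets of other nodes, with $|T|=K-1$ and $|S|=L$. The event for a pair is that all of $T$ transmit and all of $S$ have positions below $t$. By (4), its probability is

$$\prod_{j\in T\setminus S}p_j\prod_{j\in S}\min(t,p_j)\le(2n)^nB^{-\Gamma e},\qquad e=\sum_{j\in T\setminus S}\mathrm{cl}(j)+\sum_{j\in S}\max(u',\mathrm{cl}(j)).$$

Call the pair *principal* if the following three conditions hold:

- $u'=u$;
- $T\cup\{i\}$ consists of classes $0,\dots,r$;
- $S\cup\{i\}$ consists of classes $u,\dots,r$ and $a$ nodes of class $u-1$.

We claim that

$$e\ge I_r+a-4u+3u',\tag{5}$$

with equality exactly for principal pairs. To see this, write

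$$e+u'=\sum_{j\in T\cup\{i\}}\max(u',\mathrm{cl}(j))-\sum_{j\in T\setminus S}(u'-\mathrm{cl}(j))^+ .$$

The two index sets have sizes $N_r$ and $N_{u-1}-a$. The first sum is smallest, and the second is largest, on the nodes of lowest class. With $d=u'-u$, this gives

$$e+u'\ge I_r+a(d+1)^++n_ud^+ .$$

Inequality (5) says that $e+u'\ge I_r+a+4d$. The bound just obtained exceeds this by $(a+n_u-4)d\ge1$ if $d\ge1$, and by $4|d|-a\ge1$ if $d\le-1$. If $d=0$ the two agree, and both sums are extremal exactly for principal pairs. This proves the claim.

As $e$ is an integer, each non-principal pair contributes at most $B^{W-\Gamma+o(1)}$ to $\Phi_i(t)$. All non-principal pairs of all constraints therefore contribute $\rho$ in total.

*Step 4: lower bounds on the cut-offs.* Let $i$ have class $u\ge1$, and put $t^*=B^{-u\Gamma-W-1}$. Mode 0 contributes at most $n^3B^{-3}$ to $\Phi_i(t^*)$. Every principal pair has a factor $\min(t^*,p_j)\le B^{-u\Gamma}B^{-W-1}$ with $j$ in class $u-1$, so it contributes at most $B^{b-W-1+o(1)}$.

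Thus $\Phi_i(t^*)=\rho$, and (3) gives $p_i>t^*$. Together with (4) and the bound for class 0, this yields

$$p_j/p_i\le2n/B\quad\text{whenever }\mathrm{cl}(j)>\mathrm{cl}(i).\tag{6}$$

*Step 5: evaluation at the cut-off.* Write $p_j=B^{-\mathrm{cl}(j)\Gamma-y_j}$. Let $i$ have class $u\ge1$, and take $t=p_i$.

The principal events of one constraint become disjoint if we also require the remaining nodes of class $u-1$ to have positions above $t$. By (6), this changes their probabilities by a factor $1+\rho$. Up to such a factor, the principal events therefore contribute

$$F_{\ell,i}=B^{\,b-\sum_{\mathrm{cl}(j)\le r}y_j-(a-1)y_i}\cdot\prod_{\mathrm{cl}(j)=u}\min\Bigl(1,\frac{p_i}{p_j}\Bigr)\cdot\operatorname*{avg}_{Y}B^{\sum_{j\in Y}y_j}$$

to $\Phi_i(p_i)$, where $Y$ ranges over the $a$-element subsets of class $u-1$.

Let $e_3$ be the third elementary symmetric polynomial. Then $\mathbb P(E_0(t))$ lies between $(1-t)^n$ and $1$ times $e_3(\min(t,p_j):j\neq i)$. This polynomial is at least $t^3$. By (6), its terms involving classes above $u$ total $\rho t^3$. So mode 0 contributes $1+\rho$ times

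$$A_i=\frac{B^{3u\Gamma}}{D_u}\,e_3\bigl(\min(p_i,p_j):j\ne i,\ \mathrm{cl}(j)\le u\bigr).$$

Equation (3) now reads

$$A_i+\sum_{\ell\text{ of class }u}F_{\ell,i}=1+\rho.\tag{7}$$

Let $i$ and $i'$ have the smallest and the largest cut-off in class $u$, and put $\omega=p_{i'}/p_i$. The product in $F_{\ell,i}$ is at most $1/\omega$, while that in $F_{\ell,i'}$ is 1. Since $a\ge1$, we get $F_{\ell,i'}\ge\omega F_{\ell,i}$.

In $A_i$ all arguments of $e_3$ equal $p_i$. In $A_{i'}$ all are at least $p_i$, and those from class 0 equal $p_{i'}$. Hence $A_{i'}\ge A_i\,(1+(\omega-1)/n^3)$. Comparing (7) for $i$ and $i'$ gives $\omega=1+\rho$.

We may therefore replace each $y_j$ by $v_{\mathrm{cl}(j)}$, changing every term of (7) by a factor $1+\rho$. Then $A_i$ becomes $B^{-3v_u}$ and $F_{\ell,i}$ becomes $B^{-s}$, which proves (2). □

### 3.3 Running a Program in a Class System

Call a quantity *negligible* if it is $2^{-\Omega(n^2)}$ in absolute value, and write $\approx$ for equality up to a negligible error. A negligible quantity multiplied by $2^{O(n)}$ is still negligible. Define

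$$\varphi(y)=\log_B(1+B^y).$$

This function is increasing and 1-Lipschitz. It satisfies $\varphi(y)-y=\varphi(-y)$ and $0\le\varphi(y)-y^+\le1/n^2$. Moreover, $\varphi(y)\approx y^+$ for $|y|\ge1/8$.

DEFINITION 4. *A* program *of length $J$ with bound $H$ takes an input $x\in\mathbb R^2$ and sets $q_1=x_1+x_2$ and $q_2=x_1-x_2$. For $3\le j\le J$, it sets $q_j$ equal to a constant $\beta_j$ plus at most two* terms *$\varphi(\gamma-q_h)$ with $h<j$. All constants $\beta_j,\gamma$ are rationals in $[-H,H]$. There are two indices $o_1,o_2\ge3$ with $\beta_{o_1}=\beta_{o_2}=0$, and the output is $F_i(x)=\varphi(1-q_{o_i})$ for $i=1,2$.*

A constraint can involve a prefix sum $P_r$ far ahead of its class, so information travels easily towards lower classes. We therefore lay out the program backwards. The difficulty is to return its two outputs to the highest classes, because a class sees the classes behind it only through $P_{u-1}$ and $v_{u-1}$.

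LEMMA 2. *Fix $H$. From a program of length $J$ one can construct in polynomial time a class system with $n=\Theta(J)$ nodes, such that every solution determines a point $x\in[0,2]^2$ with $F(x)\approx x$.*

PROOF. *Step 1: the system.* Put

$$\tau_j=13+20(J-j)\quad(j\ne2),\qquad \tau_2=12+20(J-2).$$

Class 0 has size 4. It is followed by *blocks* $0,1,\dots,\tau_1+1$ of five classes each, and then by two classes $m-1$ and $m$ of size 4. The last class of block $\tau_j$ is called *register* $j$, and its value is denoted by $z_j$.

Each class $u$ in a block has a *base constraint*, whose parameters are listed below. The last column is explained in Step 3.

| Place in block | Size | $a$ | $r$ | Image of $(\Pi,\nu)$ |
|---|---|---|---|---|
| 1 | 4 | 1 | $u$ | $(\nu,\ (\nu-\Pi)/4)$ |
| 2 | 4 | 2 | $m$ | $(\Pi+8\nu,\ 2\nu)$ |
| 3 | 4 | 3 | $u$ | $(\Pi/3+2\nu,\ \nu/2-\Pi/6)$ |
| 4 | 4 | 2 | $m$ | $(\Pi+8\nu,\ 2\nu)$ |
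| 5 | 6 | 2 | $m$ | $(\Pi+12\nu+6\xi,\ 2\nu+\xi)$ |

Class $m-1$ has no constraint. Class $m$ has a base constraint with $a=1$ and $r=m$.

Put $Z=H+6$, $Z_2=2Z$, and $Z_j=Z$ for $j\ne2$. Define a reference vector $\bar v$, with prefix sums $\bar P$, as follows:

- Registers 1 and 2 have values $Z_1$ and $Z_2$, and register $j\ge3$ has value $Z+\beta_j-5$.
- All other classes in blocks have value $V$, a constant depending only on $H$ and fixed in Step 3.
- $\bar v_0=\bar v_{m-1}=0$, and $\bar v_m$ is chosen so that $\bar P_m=n^3$.

Choose $b$ in each base constraint so that its slack vanishes at $\bar v$.

Let $r_h$ be the class following register $h$, and define

$$\zeta_h=P_{r_h}-\bar P_{r_h}+\bar z_h .$$

The base slack of class $r_h$ is then $\zeta_h-z_h$.

To *inject* a term $\varphi(\gamma-q_h)$ at a block $\tau\le\tau_h$, give the last class $u$ of that block a second constraint. It has $a=2$ and $r=r_h$, and $b$ is chosen so that its slack is

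$$(v_u-\bar v_u)-2(v_{u-1}-\bar v_{u-1})+\zeta_h-Z_h-\gamma .$$

The *injected value* is $\xi_\tau=\varphi(\gamma+Z_h-\zeta_h)$. For a block with no injection, put $\xi_\tau=0$.

We make the following injections.

- Inject $\varphi(1-q_{o_1})$ at block 0 and $\varphi(1-q_{o_2})$ at block 1. Define $x_1=\xi_0$ and $x_2=\xi_1$.
- For each $j\ge3$, take the terms of instruction $j$ and the extra term $\varphi(5-q_1)$. Inject them at distinct blocks among $\tau_j-8$, $\tau_j-4$ and $\tau_j$. Inject each of them again ten blocks later.

No block receives two injections, and every injection precedes the register it refers to. All constants satisfy $|b|\le n^3+O(n)\le W$.

*Step 2: preliminary bounds.* Let $v$ be any solution. By (2), all $v_u$ and all slacks are nonnegative up to a negligible error. In each class, at least one of $3v_u$ and the slacks is at most 1. It follows that $v_{m-1}\approx0$ and that, up to negligible errors,

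$$\zeta_h\ge z_h\ge0,\qquad P_m\ge n^3 .$$

Each injected value is therefore nonnegative and bounded by a constant depending only on $H$. In particular $x_2\le Z+2$.

At places 1 and 3 the slack is at least $v_u-O(n)$, because $n_{u-1}>a$. Hence $v_u=O(n)$ there. At places 2, 4 and 5, every slack is at least $v_u-2v_{u-1}-O(1)$, so $v_u\le2v_{u-1}+O(1)$.

Thus $P_{m-1}=O(n^2)$, which forces $v_m\ge1$. Equation (2) for class $m$ now gives

$$P_m\approx n^3=\bar P_m.\tag{8}$$

*Step 3: a linear recurrence.* For a class $u$ in a block, let

$$(\Pi,\nu)=(P_{u-1}-\bar P_{u-1},\ v_{u-1}-\bar v_{u-1}).$$

Suppose for the moment that (8) is exact and that the constraint terms in (2) sum to exactly 1. Solving for $v_u$ gives the next state, as listed in the last column of the table. At place 5 with an injection, the two terms sum to $B^{-(v_u-\bar v_u)+2\nu+\xi_\tau}$, which accounts for $\xi$.

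Composing the five maps, block $\tau$ acts by

$$\binom{\Pi}{\nu}\mapsto M\binom{\Pi}{\nu}+\xi_\tau\binom61,\qquad M=\begin{pmatrix}1&-6\\ 1/3&-1\end{pmatrix}.$$

Here $M^2=-I$ and $M\binom61=\binom01$. Consequently, a unit injection changes the last class of its own block and of the following blocks by $1,1,-1,-1$, repeated with period four. Since $M^{10}=-I$, repeating an injection ten blocks later cancels its effect on the whole state from then on.

Define $\hat v$ on the block classes by running this recurrence from $(0,0)$, using the actual injected values of the solution $v$. We have $\tau_2\equiv0\pmod4$, and $\tau_j\equiv1\pmod 4$ for $j\ne2$. So the registers of $\hat v$ are

$$\begin{aligned}
\hat z_1&=Z+x_1+x_2,\qquad \hat z_2=2Z+x_1-x_2,\\
\hat z_j&=Z+\beta_j-5+x_1+x_2+\xi_{\tau_j-8}+\xi_{\tau_j-4}+\xi_{\tau_j}\quad(j\ge3).
\end{aligned}\tag{9}$$

By Step 2, all of these are at least 1. At any other block class, at most eight injections have an effect that has not been cancelled. So $|\hat v_u-V|$ is bounded by a constant depending only on $H$. Fix $V$ larger than this constant plus 1. Then $\hat v_u\ge1$ in every block class.

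*Step 4: every solution follows the recurrence.* We show that $v_u\approx\hat v_u$ by induction on $u$. Suppose that the state entering class $u$ differs from that of $\hat v$ by $\eta=o(1)$. By (8), the constraint terms of class $u$ sum to

$$B^{-\alpha(v_u-\hat v_u)+O(\eta)+\text{negligible}},$$

where $\alpha=4,1,6,1,1$ at places $1,\dots,5$.

This sum is at most $1+B^{-1/2}$, and $\hat v_u\ge1$, so $v_u\ge1/2$. Then $B^{-3v_u}$ is negligible, and (2) shows that the sum is $\approx1$. Hence $|v_u-\hat v_u|$ is at most $O(\eta)$ plus a negligible quantity.

The error grows by at most a constant factor per class, apart from a uniformly negligible addition. It therefore stays negligible. In particular, the base slack of class $r_h$ is negligible, and $\zeta_h\approx z_h\approx\hat z_h$.

*Step 5: the fixed point.* Put $\tilde q_j=\zeta_j-Z_j$. By (9), $\tilde q_1\approx x_1+x_2$ and $\tilde q_2\approx x_1-x_2$. For $j\ge3$, the value $\tilde q_j$ equals, up to a negligible error, the right side of instruction $j$ evaluated at $\tilde q$ plus

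$$\tilde q_1-5+\varphi(5-\tilde q_1)=\varphi(\tilde q_1-5)\ge0 .$$

Since $\beta_{o_i}=0$, we get $\tilde q_{o_i}\ge0$ up to a negligible error. Hence $x_i=\varphi(1-\tilde q_{o_i})\in[0,2]$. It follows that $\varphi(\tilde q_1-5)$ is negligible.

Every instruction is 2-Lipschitz in the maximum norm, so $\tilde q_j\approx q_j(x)$ for all $j$. Therefore $x\approx F(x)$. □

### 3.4 Encoding a Discrete Fixed Point Problem

We use the problem 2D-BROUWER, which is PPAD-hard by Chen and Deng [13]; we follow the formulation in [10, Section 2.2]. A Boolean circuit colors the grid $\{0,\dots,2^\kappa-1\}^2$ with colors 0, 1, 2, subject to these boundary conditions:

- Points with second coordinate 0 have color 2.
- The other points with first coordinate 0 have color 1.
- All remaining boundary points have color 0.

The task is to find a unit square whose corners carry all three colors. We may assume that $\kappa$ is large.

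LEMMA 3. *There is an absolute constant $H$ with the following property. From an instance of 2D-BROUWER one can construct in polynomial time a program with bound $H$ and length $J\geq\kappa$ such that, for $n=\Theta(J)$, every $x\in[0,2]^2$ with $\|F(x)-x\|_\infty\le1/10$ yields a solution of the instance.*

PROOF. If $|q|\le H_0$, then $-q\approx-(H_0+1)+\varphi(H_0+1-q)$. So constants, negation, addition and $\varphi$ can each be implemented by $O(1)$ instructions with negligible error, provided that all values are bounded by an absolute constant. This will be the case below. Errors are amplified by at most $2^{O(J)}$ and remain negligible.

Let $\delta=1/n^2$ and $\sigma(y)=\varphi(1-\varphi(1-y))$. The function $\sigma$ takes values in $[0,1+\delta]$ and is within $\delta$ of clipping to $[0,1]$. The difference is negligible when $y$ is at distance at least $1/8$ from $\{0,1\}$.

*Thresholds.* Let $\mathrm{th}$ be the $(\kappa+12)$-fold iterate of $y\mapsto\sigma(2y-1/2)$. The deviation $y-1/2$ doubles, up to negligible error, while its size is at most $1/8$. Once it exceeds $1/8$, two further steps make it at least $1/3$, with the same sign. From then on the iterates are $\approx0$ or $\approx1$. Thus

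$$\mathrm{th}(y)\approx\mathbf 1[y>1/2]\quad\text{whenever }|y-1/2|\ge2^{-\kappa-8}.$$

*Bits.* Given $Y$, put $y_1=Y$, and for $l=1,\dots,\kappa$ compute

$$b_l=\mathrm{th}(y_l),\qquad y_{l+1}=2-\varphi\bigl(3-\varphi(2y_l-b_l+1)\bigr).$$

The last expression is bounded and increasing in $2y_l-b_l$. It is $\approx2y_l-b_l$ when that number is in $[0,1]$.

Suppose that $2^\kappa Y$ is at distance at least $1/128$ from the integers. If $0<Y<1$, induction shows that $y_l$ is, up to negligible error, the fractional part of $2^{l-1}Y$. This fractional part is at distance at least $2^{-\kappa-7}$ from $1/2$. If $Y<0$, then all $b_l\approx0$, and if $Y>1$, then all $b_l\approx1$. In every case the $b_l$ are, up to negligible error, the bits of $\lfloor2^\kappa Y\rfloor$ clipped to $\{0,\dots,2^\kappa-1\}$.

*Samples.* The program obtains $2x_1=q_1+q_2$ and $2x_2=q_1-q_2$. For $h=0,\dots,31$ and $i=1,2$, it extracts the bits of

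$$Y_i^{h}=2x_i-\tfrac12+h\,2^{-\kappa-5}.$$

Call $h$ *good* if both coordinates satisfy the distance condition above. Each coordinate excludes at most one $h$, so at least 30 samples are good. Their grid points are corners of one unit square.

Evaluate the coloring circuit on each sample, using $1-y$ for NOT and $\sigma(3y+3y'-4)$ for AND. This gives color indicators $\chi_c^h\in[-\delta,1+\delta]$, which are correct up to negligible error when $h$ is good. Put

$$\Delta_i=\sum_h(\chi_i^h-\chi_0^h),\qquad q_{o_i}=\varphi(1-\Delta_i).$$

Then $F_i(x)=\sigma(\Delta_i)$.

*Correctness.* Let $G_c$ be the number of good samples of color $c$. Then $|\Delta_i-(G_i-G_0)|\le3$.

If $G_i-G_0\ge4$, then $\Delta_i\ge1$, and so $x_i\ge0.8$. All good samples then have $i$th coordinate $2^\kappa-1$. Color $i$ does not occur on that side, so $G_i=0$, a contradiction.

If $G_i-G_0\le-3$, then $\Delta_i\le0$, and so $x_i\le0.1+\delta$. All good samples then have $i$th coordinate 0. Color 0 does not occur on that side, so $G_0=0$, again a contradiction.

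Hence $-2\le G_i-G_0\le3$ for $i=1,2$. Since $G_0+G_1+G_2\ge30$, all three counts are positive. A trichromatic square is found by testing the constantly many squares near $2^\kappa(2x_1-\frac12,\,2x_2-\frac12)$, clipped to the grid. □

### 3.5 The Lower Bound

THEOREM 1. *Finding an ε-equilibrium, with ε given in binary, is PPAD-complete. It is PPAD-hard under either of the following restrictions:*

1. *The matrix is monotone and always decodes the nearest packet.*
2. *The matrix is monotone and all costs are less than 1.*

PROOF. Membership is Property 2. Given an instance of 2D-BROUWER, apply Lemmas 3, 2 and 1 in that order. The resulting game satisfies the first restriction. Any ε-equilibrium gives a solution $v$, then a point $x$ with $F(x)\approx x$, and then a trichromatic square. To locate the square it suffices to compute $x$ within $2^{-\kappa-10}$, which takes polynomial time.

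For the second restriction, let the receiver discard everything with probability $1/2$, and choose new costs $c_i'$ with $\theta_i'=\theta_i/2$. The matrix stays monotone, and $c_i'<1$. Each $U_i$ is multiplied by $(1+c_i')/(2(1+c_i))$. So an $\varepsilon/(2(1+\max_i c_i))$-equilibrium of the new game is an ε-equilibrium of the old one. □

In [1], an indifferent node is required to back off. Our notion of equilibrium allows either action, so the lower bound also applies to that stricter convention.

## 4. LIMITS OF THE LOWER BOUND

Number the nodes so that $\theta_1\ge\dots\ge\theta_n$, and put $f_i=g_i(p_i)-\theta_i$. Call a profile *δ-balanced* if, for every $i$,

$$(f_i\le\delta\ \text{ or }\ p_i=1)\quad\text{and}\quad(f_i\ge-\delta\ \text{ or }\ p_i=0).$$

By Property 1, the regret of node $i$ in such a profile is at most $(1+c_i)\delta$.

### 4.1 Channels That Depend Only on Rank or Only on Load

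THEOREM 2. *If $w(j,k)$ depends only on $j$, or only on $k$, an ε-equilibrium can be found in time polynomial in the input length, with ε given in binary.*

PROOF. In the first case, $g_i(t)$ depends on $p_j$ only through $\min(t,p_j)$. Put $\delta=\varepsilon/(1+\max_i c_i)$ and $p_0=0$. Choose $p_1\le p_2\le\cdots$ in turn, treating the cut-offs not yet chosen as 1. Later choices do not affect earlier values of $f_i$.

Suppose that $p_{i-1}>0$. Trying $p_i=p_{i-1}$ gives $f_i\ge f_{i-1}\ge-\delta$. So in every case one of the endpoints of $[p_{i-1},1]$ meets the balance condition, or bisection finds a point with $|f_i|\le\delta$.

In the second case, write $w(k)$ for $w(j,k)$. Take the largest $k$ such that $w(k)$ is at least the $k$th smallest $\theta_i$, and take $k=0$ if there is none. Let the $k$ nodes of lowest cost always transmit and the others never transmit. No transmitter gains by leaving, and by maximality of $k$ no other node gains by joining. □

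### 4.2 Approximation for Arbitrary Matrices

THEOREM 3. *For any reception matrix, costs at most 1, and $\varepsilon\le1/2$, an ε-equilibrium can be found in time $\exp(O(\log^3(n/\varepsilon)))$ times a polynomial in the input length.*

PROOF. *An ordered equilibrium.* Let $\mathcal K=\{0\le p_1\le\dots\le p_n\le1\}$. The Euclidean projection of $p+f(p)$ onto $\mathcal K$ has a fixed point $p$. This point satisfies $\langle f(p),p'-p\rangle\le0$ for all $p'\in\mathcal K$.

Along a maximal run of equal cut-offs, $g_i(p_i)$ is constant, so $f_i$ is non-decreasing. If the common cut-off is below 1, the last one can be raised, which gives $f_i\le0$ throughout the run. If it is above 0, the first can be lowered, which gives $f_i\ge0$ throughout. So $p$ is 0-balanced.

Round $p$ to the nearest multiples of $1/\lceil8n/\varepsilon\rceil$. By Property 1, the result is an ordered $\varepsilon/8$-balanced profile on this grid.

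*Signatures.* Partition $[0,1]$ into eight intervals of length $1/8$. The *signature* of a list of cut-offs records, for each interval, the power sums of degrees $0,\dots,D$ of the entries in it. We claim that, for a suitable $D=O(\log(n/\varepsilon))$, the following holds. If a list of opposing cut-offs in $[0,t]$ and a list in $[t,1]$ are replaced by lists in the same ranges with the same signatures, then $g_i(t)$ changes by at most $\varepsilon/8$.

Take $|X|=|Y|=1$ in (1), and let $\psi(p)$ be the factor belonging to a cut-off $p$. It has modulus at most 1. On each side of $t$ it is affine in $p$, with slope of modulus at most 2. Compare the products of $\psi$ over the old and the new entries in one interval and on one side of $t$. Let $p^*$ be one of these entries.

- If there are at most $D$ entries, Newton's identities show that the two multisets are equal.
- If there are more and $|\psi(p^*)|\le1/2$, both products have modulus at most $(3/4)^D$.
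- Otherwise, $\psi(p)=\psi(p^*)(1+\omega(p-p^*))$ for a constant $\omega$, with $|\omega(p-p^*)|\le1/2$. The summed logarithmic series agree through order $D$ and differ by at most $2n2^{-D}$. The products have modulus at most 1, so they differ by at most the same amount.

Thus (1) changes by $O(n(3/4)^D)$. By Fourier inversion over at most $n^2$ outcomes, $g_i(t)$ changes by $O(n^3(3/4)^D)$. This proves the claim.

*Search.* Lists of at most $n$ grid points have $(n/\varepsilon)^{O(D^2)}$ possible signatures. For each grid point $t$, tabulate the signatures attainable in $[0,t]$ and in $[t,1]$, with one representative list for each. This is done by adding entries one at a time.

A *state* consists of an index $i$, a grid value $p_i$, and attainable signatures for $(p_1,\dots,p_{i-1})$ and $(p_{i+1},\dots,p_n)$. Keep a state if node $i$ meets the $\varepsilon/4$-balance condition against the representatives. Join states $i$ and $i+1$ if $p_i\le p_{i+1}$ and their signatures differ by adding $p_i$ to the prefix and removing $p_{i+1}$ from the suffix.

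The rounded equilibrium gives a path from index 1 to index $n$. Conversely, any such path gives an ordered $3\varepsilon/8$-balanced profile, which is an ε-equilibrium because $c_i\le1$. A graph search finds such a path within the stated time. □

## 5. EXTENSIONS AND FUTURE WORK

The matrices in Theorem 1 mix modes with very different probabilities. The theorem says nothing about a fixed physical model, such as SINR capture under Rayleigh fading. We also leave open whether the quasi-polynomial bound of Theorem 3 can be made polynomial in $n/\varepsilon$. The other extension proposed in [1], to many transmitter-receiver pairs, is not addressed here.

## 6. CONCLUSIONS

The cut-off structure found in [1] holds for every reception matrix that decodes packets in order of distance. Efficient computation at high precision does not, unless every problem in PPAD has a polynomial-time algorithm. Dependence on rank alone or on load alone is tractable. Together they make the problem PPAD-complete, even for a monotone channel shared by identically distributed nodes that differ only in their failure costs.
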